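\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem*{defi}{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dif}{{\rm d}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\esp}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\sr}{\operatorname{sr}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\cqfd}{\hfill $\Box$}

\begin{document}

\title{Strong ergodicity without moments for\\ products of random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a Banach algebra of bounded functions on real projective space which contains the Lipschitz functions and the indicators of polytopes, and on which $GL_d(\R)$ acts by isometries. The Markov operator of every strongly irreducible and proximal probability measure on $GL_d(\R)$, $d\ge2$, has a spectral gap on this algebra. No moment is required.

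For such measures, and for polytopes with a bounded number of facets, we deduce uniform exponential convergence to the stationary measure, a fourth moment inequality for the stationary chain, and an empirical process invariance principle. No regularity of the stationary measure is assumed. The spectral gap also gives the local limit theorem under a second logarithmic moment, and the Berry--Esseen bound under a third, for the logarithms of the absolute entries, the norm and the spectral radius of the product.

\medskip

\noindent Keywords: Strongly ergodic Markov chains; Products of random matrices; Moment inequalities; Empirical process; Local limit theorem.

\medskip

\noindent AMS classification: 60B15; 60J05; 60F17; 60F05; 37A30.
\end{abstract}

\section{Introduction}\label{s1}

The empirical process of a stationary Markov chain $(X_i)_{i\ge0}$ with marginal law $\nu$ is classically controlled through a bound such as
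\begin{equation}\label{mb}
\esp\Big[\sum_{i=1}^{n}\{\ind_A(X_i)-\nu(A)\}\Big]^4\le C\big(n\nu(A)+n^2\nu(A)^2\big).
\end{equation}
This bound is available when the Markov operator has a spectral gap on an algebra containing the indicators. The model case is that of expanding interval maps and functions of bounded variation (Collet, Martinez and Schmitt \cite{CMS}). Often a gap is known only on Lipschitz or H\"older functions. For that situation, Durieu \cite{Dur} proved a fourth moment inequality in which the norm of the observable enters logarithmically. Indicators can then be approximated, provided that the distribution function has a modulus of continuity $O(|\log\delta|^{-\gamma})$, with $\gamma>2$ in Dehling, Durieu and Voln\'y \cite{DDV} and $\gamma>1$ in Dehling and Durieu \cite{DD}.

Products of random matrices are among the examples that \cite{Dur} treats by approximation. Here the gap on H\"older functions is the theorem of Le Page \cite{LeP}, which needs an exponential moment of $\log\max(|g|,|g^{-1}|)$. Without moments the approximation method breaks down, because $\nu$ can have an arbitrarily bad modulus of continuity. For instance, if a law $\mu$ is carried by matrices with positive entries and $g$ is one of them, then $\nu$ gives mass at least $\mu(\{g^k\})$ to a ball of radius $Ce^{-ck}$.

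We show that these chains belong to the first situation. There is an explicit Banach algebra $\B$, independent of $\mu$ and containing the indicators of polytopes, on which every strongly irreducible and proximal law $\mu$ has a spectral gap. So (\ref{mb}) and the empirical process invariance principle hold with no moment and no regularity assumption.

Moreover, the function $x\mapsto\log|gx|$ has a norm in $\B$ which is only logarithmic in the size of $g$. The spectral method therefore applies to the product itself under the moment conditions of the classical theorems for sums of independent variables. We obtain the local limit theorem under a second moment and the Berry--Esseen bound under a third moment. For vector norms and entries we also obtain the first Edgeworth expansion under a third moment.

\medskip

Several earlier results relax Le Page's assumption. Benoist and Quint \cite{BQ} proved the central limit theorem under a second moment by a martingale method. The Berry--Esseen rate $n^{-1/2}$ for norms was obtained under a fourth moment by Cuny, Dedecker, Merlev\`ede and Peligrad \cite{CDMP}. Cai, Shao, Xiao and Zhang \cite{CSXZ} recently treated vector and operator norms under a moment of order $2+\delta$, $0<\delta\le1$, so we claim no novelty for the Berry--Esseen bound for these two quantities. P\'eneau \cite{Pen}, adapting the pivoting technique of Gou\"ezel \cite{Gou}, proved exponential contraction and exponential mixing of Lipschitz functions without moments. For monotone maps of an interval, exponential convergence of distribution functions goes back to Dubins and Freedman \cite{DF}.

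The closest work is that of Dinh, Kaufmann and Wu \cite{DKW1}. For $SL_2(\C)$ they found a spectral gap on the Sobolev space $W^{1,2}$ of the Riemann sphere, and deduced the local limit theorem for vector norms under a second moment. Their space relies on conformal invariance, which is not available for $GL_d(\R)$ when $d\ge3$. In general dimension, local limit theorems and Edgeworth expansions have been studied under exponential moments, see \cite{LeP,BQbook,DKW2,XGL}, and Grama, Quint and Xiao \cite{GQX} for the operator norm. We know of no earlier proof of them in general dimension under the moments used here.

\medskip

The algebra and the spectral gap are presented in Section \ref{s2}, with proofs in Section \ref{s3}. Section \ref{s4} treats the fourth moment inequality and the empirical process. Section \ref{s5} contains the limit theorems for the product.

\section{Strong ergodicity for products of random matrices}\label{s2}

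Let $d\ge2$, let $G=GL_d(\R)$ and let $E$ be the projective space of $\R^d$. Points of $E$ are represented by unit vectors. We write $|.|$ for the Euclidean and operator norms, and $g\cdot x$ for the action of $G$ on $E$.

Let $\mu$ be a Borel probability measure on $G$ and let $\Gamma$ be the semigroup generated by its support. Throughout the paper we assume that $\mu$ is
\begin{enumerate}
\item[a)] \emph{strongly irreducible}: $\Gamma$ preserves no finite union of nonzero proper subspaces;
\item[b)] \emph{proximal}: some element of $\Gamma$ has a unique eigenvalue of maximal modulus, and this eigenvalue is algebraically simple.
\end{enumerate}
Let $(g_n)_{n\ge1}$ be independent with law $\mu$ and put $L_n=g_n\cdots g_1$. For $X_0$ independent of $(g_n)$, the Markov chain $X_n=L_n\cdot X_0$ has operator
$$
Pf(x)=\int_G f(g\cdot x)\,\dif\mu(g).
$$

We use the following classical theorem of Furstenberg, Guivarc'h and Raugi, which needs no moment (see \cite{BL}, Part A, Chapter III).
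\begin{enumerate}
\item[(F)] There is a unique stationary probability measure $\nu$ on $E$, and it gives mass zero to every hyperplane. Almost surely, all limit points of $g_1\cdots g_n/|g_1\cdots g_n|$ have the same range, which is a random line with law $\nu$. The image of $\mu$ under transposition also satisfies a) and b).
\end{enumerate}
We write $\Pi f=\nu(f)\ind$. In the terminology of \cite{Dur}, the chain is strongly ergodic with respect to a Banach space of functions, continuously included in some $L^p(\nu)$, if $P^n-\Pi$ tends to zero exponentially in operator norm.

\medskip

A \emph{wedge} is a pair $w=(a,b)$ of unit vectors. A pair of nonzero vectors defines a wedge by normalization. The function
$$
s_w(x)=\sgn\big(\ps ax\ps bx\big)\in\{-1,0,1\}
$$
is well defined on $E$. For a finite Borel measure $m$ on the set of wedges, put
$$
\Delta_m(x,y)=m\{w:\ s_w(x)\ne s_w(y)\}.
$$
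Let $\M$ be the set of such measures with total mass at most $1$. Fix $0<\alpha<1$.

\begin{defi}
For $f:E\to\C$, let $[f]$ be the infimum of the $K\ge0$ for which there exists $m\in\M$ with
$$
|f(x)-f(y)|\le K\Delta_m(x,y)^\alpha\quad\text{for all }x,y\in E.
$$
The space $\B$ consists of the bounded Borel functions with $[f]<\infty$. Its norm is $\|f\|=\|f\|_\infty+[f]$, where $\|f\|_\infty=\sup_E|f|$.
\end{defi}

The $\Delta_m$ are pseudometrics of Crofton type, and the definition is modelled on Wiener's functions of bounded $1/\alpha$-variation. The measure $m$ is allowed to depend on $f$. This is what makes the norm invariant under $G$.

For a $d\times d$ matrix $M$ and for $g\in G$, put
$$
h_M(x)=\log|Mx|\in[-\infty,\infty),\qquad \ell(g)=1+\log\max(|g|,|g^{-1}|).
$$

\begin{prop}\label{prop}
$\B$ is a Banach algebra containing the constants, and $\|f\circ g\|=\|f\|$ for all $g\in G$. Moreover:
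\begin{enumerate}
\item[(i)] if $f:E\to[0,1]$ is a function of $s_{w_1},\dots,s_{w_k}$, then $[f]\le k^\alpha$;
\item[(ii)] $\B$ contains the $\alpha$-H\"older functions;
\item[(iii)] for any matrix $M$ and reals $c_1\le c_2$, the function $h=\max(c_1,\min(h_M,c_2))$ satisfies $[h]\le2(c_2-c_1+2)$. In particular, $[h_g]\le4\ell(g)$ for $g\in G$.
\end{enumerate}
\end{prop}

The central result of the paper is the next theorem.

\begin{thm}\label{thm}
Let $\mu$ be strongly irreducible and proximal. There exist $\kappa>0$ and $0<\theta<1$ with the following property. For all $n\ge0$ and $m\in\M$, there is $m'\in\M$ such that
\begin{equation}\label{key}
\esp\,\Delta_m(L_n\cdot x,L_n\cdot y)^\alpha\le\kappa\theta^n\Delta_{m'}(x,y)^\alpha\quad\text{for all }x,y\in E.
\end{equation}
Consequently, for all $f\in\B$ and $x,y\in E$,
\begin{equation}\label{gap}
\esp|f(L_n\cdot x)-f(L_n\cdot y)|\le\kappa\theta^n[f]
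\qquad\text{and}\qquad
\|P^nf-\Pi f\|\le2\kappa\theta^n[f].
\end{equation}
In particular, the chain is strongly ergodic with respect to $\B$.
\end{thm}

Strong irreducibility is necessary. Indeed, the indicator of an invariant finite union of nonzero proper subspaces would be a nonconstant element of $\B$ fixed by $P$.

\section{Proofs of Proposition \ref{prop} and Theorem \ref{thm}}\label{s3}

Two remarks will be used repeatedly. First, let $(m_\omega)$ be a measurable family in $\M$, indexed by any measure space, and let $K(\omega)\ge0$ have finite integral $\bar K>0$. By concavity of $r\mapsto r^\alpha$,
\begin{equation}\label{J}
\int K(\omega)\Delta_{m_\omega}(x,y)^\alpha\,\dif\omega\le\bar K\Delta_m(x,y)^\alpha,
\qquad\text{where } m=\frac1{\bar K}\int K(\omega)m_\omega\,\dif\omega\in\M.
\end{equation}
Second, let $g^*m$ be the image of $m$ under $(a,b)\mapsto(g^Ta,g^Tb)$. It has the same mass as $m$, and
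\begin{equation}\label{inv}
\Delta_m(g\cdot x,g\cdot y)=\Delta_{g^*m}(x,y).
\end{equation}

\paragraph{Proof of Proposition \ref{prop}.}
By (\ref{J}), $[\sum f_j]\le\sum[f_j]$ for every uniformly convergent series. So $\|.\|$ is a norm and absolutely convergent series converge, which is completeness. The same inequality gives $[f_1f_2]\le\|f_1\|_\infty[f_2]+\|f_2\|_\infty[f_1]$, hence $\|f_1f_2\|\le\|f_1\|\|f_2\|$. Invariance under $G$ follows from (\ref{inv}).

For (i), take $m=k^{-1}\sum_j\delta_{w_j}$. If $f(x)\ne f(y)$, then $\Delta_m(x,y)\ge1/k$.

For (ii), let $m_0$ be the law of two independent uniform unit vectors, and let $\angle(x,y)\in[0,\pi/2]$ be the angle between the lines $x$ and $y$. With $q=\angle(x,y)/\pi$,
\begin{equation}\label{angle}
\Delta_{m_0}(x,y)=2q(1-q)\ge\angle(x,y)/\pi.
\end{equation}

For (iii), let $Z,Z'$ be standard Gaussian vectors and let $\tau$ be uniform on $[c_1-1,c_2+1]$, all independent. Let $m$ be the law of the wedge $w=(M^TZ-e^\tau Z',M^TZ+e^\tau Z')$. Then $s_w(x)=1$ exactly when $|\ps Z{Mx}|>e^\tau|\ps{Z'}x|$. Given $\tau$, this event has probability $\Psi(h_M(x)-\tau)$, where $\Psi(r)=\frac2\pi\arctan e^r$. Note that $\Psi(1)-\Psi(-1)>1/2$. If $h(x)>h(y)$, we get
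$$
\Delta_m(x,y)\ge\frac1{c_2-c_1+2}\int_{h_M(y)}^{h_M(x)}\int_{c_1-1}^{c_2+1}\Psi'(r-\tau)\,\dif\tau\,\dif r
\ge\frac{h(x)-h(y)}{2(c_2-c_1+2)}.
$$
Since $\Delta_m\le\Delta_m^\alpha$, the bound on $[h]$ follows. For $g\in G$, take $c_2=-c_1=\ell(g)-1$, so that $h=h_g$. The measure $m$ then depends measurably on $g$, which will allow us to integrate in $g$ by (\ref{J}). \cqfd

\paragraph{Proof of Theorem \ref{thm}.}
If $g$ is nearly of rank one, a wedge can separate $g\cdot x$ from $g\cdot y$ for only two reasons. One involves only $g$ and the wedge, and the other only $g$ and the two points. We gain on the mass of $m$ in the first case, and by H\"older's inequality in the second.

\medskip

\textsl{First step: matrices close to rank one.}

By the singular value decomposition, each $g\in G$ can be written
\begin{equation}\label{svd}
g=|g|\,(uv^T+R),\qquad |R|=\eta.
\end{equation}
Here $u=u(g)$ and $v=v(g)$ are unit singular vectors, chosen measurably, and $\eta=\eta(g)$ is the ratio of the second singular value to the first.

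Call a wedge $(a,b)$ \emph{bad for $g$} if $\min(|\ps au|,|\ps bu|)\le\sqrt\eta$. Call a pair $(x,y)$ \emph{bad for $g$} if $\min(|\ps vx|,|\ps vy|)\le\sqrt\eta$. Suppose that neither is bad. Then
$$
\ps a{gx}/|g|=\ps au\ps vx+\ps a{Rx}
$$
has the sign of its first term. The same holds with $b$ in place of $a$, and with $y$ in place of $x$. Hence, for $w=(a,b)$,
\begin{equation}\label{nosep}
s_w(g\cdot x)=\sgn\big(\ps au\ps bu\big)=s_w(g\cdot y).
\end{equation}

\textsl{Second step: bad events are uniformly rare.}

The matrices $L_n$ and $g_1\cdots g_n$ have the same law. By (F), $\eta(L_n)\to0$ in probability, and the line spanned by $u(L_n)$ converges in law to $\nu$. We claim that
$$
\sup_{|a|=1}\pr\Big(|\ps a{u(L_n)}|\le\sqrt{\eta(L_n)}\Big)\longrightarrow0.
$$
Otherwise these probabilities stay above some $\varepsilon>0$ along a subsequence, for vectors $a_n\to a$. The variables $|\ps{a_n}{u(L_n)}|-\sqrt{\eta(L_n)}$ converge in law to $|\ps aX|$, where $X$ has law $\nu$. The portmanteau theorem gives $\nu(a^\perp)\ge\varepsilon$, contrary to (F).

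The same argument for the transposed matrices applies to $v(L_n)$. So there are positive numbers $\varepsilon_n\to0$ such that each given wedge, and each given pair, is bad for $L_n$ with probability at most $\varepsilon_n$.

\medskip

\textsl{Third step: contraction.}

Fix $m\in\M$ and write $L=L_n$. Let $m_L$ be the restriction of $m$ to the wedges which are bad for $L$. Define two nonrandom measures
$$
m_1=\esp\,(L^*m_L),\qquad m_2=\esp\,(L^*m).
$$
By Fubini's theorem, $m_1$ has mass at most $\varepsilon_n$ and $m_2$ has mass at most $1$.

Let $B$ be the event that $(x,y)$ is bad for $L$. Outside $B$, only bad wedges separate $L\cdot x$ from $L\cdot y$, by (\ref{nosep}). Using Jensen's inequality, H\"older's inequality and (\ref{inv}), we obtain
\begin{eqnarray*}
\esp\,\Delta_m(L\cdot x,L\cdot y)^\alpha
&\le&\esp\,\Delta_{m_L}(L\cdot x,L\cdot y)^\alpha+\esp\big[\ind_B\,\Delta_m(L\cdot x,L\cdot y)^\alpha\big]\\
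&\le&\Delta_{m_1}(x,y)^\alpha+\varepsilon_n^{1-\alpha}\Delta_{m_2}(x,y)^\alpha\\
&\le&\big(\varepsilon_n^\alpha+\varepsilon_n^{1-\alpha}\big)\Delta_{m'}(x,y)^\alpha.
\end{eqnarray*}
In the last line, $m'\in\M$ is the convex combination of $m_1/\varepsilon_n$ and $m_2$ given by (\ref{J}). It does not depend on $x$ or $y$.

Call $\rho$ admissible at time $n$ if, for every $m\in\M$, inequality (\ref{key}) holds for some $m'\in\M$ with $\rho$ in place of $\kappa\theta^n$. We have just shown that $1/2$ is admissible at some time $n_0$. By Jensen's inequality, with $m'=m_2$, the number $1$ is admissible at all times. If $\rho$ is admissible at time $n$ and $\rho'$ at time $k$, then conditioning on $L_n$ shows that $\rho\rho'$ is admissible at time $n+k$. This proves (\ref{key}) with $\kappa=2$ and $\theta=2^{-1/n_0}$.

Since $\Delta_{m'}\le1$, the first inequality in (\ref{gap}) follows. We also get $[P^nf]\le\kappa\theta^n[f]$. Finally,
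$$
|P^nf(x)-\nu(f)|\le\int|P^nf(x)-P^nf(y)|\,\dif\nu(y)\le[P^nf],
$$
which gives the second inequality. \cqfd

\section{Fourth moment inequality and empirical process}\label{s4}

Let $\A_k$ be the class of sets
$$
\{x\in E:\ (s_{w_1}(x),\dots,s_{w_k}(x))\in I\},\qquad I\subset\{-1,0,1\}^k,
$$
where $w_1,\dots,w_k$ are arbitrary wedges. In any affine chart, it contains all intersections of at most $k-1$ open or closed half-spaces.

For an even integer $D\ge2$, define $\A_{k,D}$ in the same way with the signs of $k$ homogeneous polynomials of degree $D$. Every semi-algebraic subset of $E$ belongs to one of these classes. Let $E_0$ be the Zariski closure of the support of $\nu$. It equals $E$ when, for instance, the Zariski closure of $\Gamma$ contains $SL_d(\R)$.

\begin{thm}\label{emp}
Let $\mu$ be strongly irreducible and proximal. Let $(\A,E')$ be either $(\A_k,E)$ or $(\A_{k,D},E_0)$. There are $C>0$ and $\rho<1$, depending on $\mu$ and $\A$, such that the following hold.
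\begin{enumerate}
\item[(i)] For all $x\in E'$, $A\in\A$ and $n\ge0$, we have $|\pr(L_n\cdot x\in A)-\nu(A)|\le C\rho^n$.
\item[(ii)] If $X_0$ has law $\nu$, then (\ref{mb}) holds for all $A\in\A$ and $n\ge1$.
\item[(iii)] If $X_0$ has law $\nu$, or is a fixed point of $E'$, then
$$
Y_n(A,t)=\frac1{\sqrt n}\sum_{i=1}^{\lfloor nt\rfloor}\{\ind_A(X_i)-\nu(A)\}
$$
converges in distribution in $\ell^\infty(\A\times[0,1])$ to a tight centred Gaussian process. Its covariance between $(A,t)$ and $(A',t')$ is
$$
\min(t,t')\Big[\sum_{j\ge0}{\rm Cov}_\nu\big(\ind_A(X_0),\ind_{A'}(X_j)\big)+\sum_{j\ge1}{\rm Cov}_\nu\big(\ind_{A'}(X_0),\ind_A(X_j)\big)\Big].
$$
\end{enumerate}
\end{thm}

Convergence in distribution is understood as in \cite{VW}. We need brackets for an arbitrary measure $\nu$. They come from the random sampling argument of computational geometry (Clarkson \cite{Cla}; see \cite{BKMS} for brackets of half-spaces).

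\begin{lem}\label{br}
Put $k'=k+2kd^2$. There are $C$ and $r$ such that, for each $0<\varepsilon<1$, one can find at most $C\varepsilon^{-r}$ pairs $(\tilde A,U)$ of sets of $\A_{k'}$ with the following properties. Each pair satisfies $\nu(U)\le2k\varepsilon$, and each $A\in\A_k$ satisfies $\tilde A\setminus U\subset A\subset\tilde A\cup U$ for one of the pairs.
\end{lem}

\begin{proof}
For unit vectors $a_1,\dots,a_j$ with $j\le d$, let $U(a_1,\dots,a_j)$ be the set of $x$ for which the numbers $\ps{a_i}x$ take both a positive and a negative value. These sets belong to $\A_{d^2}$. This is a Vapnik--Chervonenkis class, since it is defined by the signs of a bounded number of quadratic forms. By the Vapnik--Chervonenkis inequality, there is a set $S$ of $O(\varepsilon^{-2})$ unit vectors which meets every such set of measure greater than $\varepsilon$. Add a basis of $\R^d$ to $S$. At most $2(\#S)^{d-1}$ unit vectors are orthogonal to $d-1$ independent elements of $S$. Call their set $\mathcal R$.

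Given a unit vector $a$, consider the cone
$$
\big\{a':\ \sgn\ps{a'}x\in\{0,\sgn\ps ax\}\text{ for all }x\in S\big\}.
$$
It is polyhedral and contains no line, so it is generated by its extreme rays, which pass through points of $\mathcal R$. By Carath\'eodory's theorem, $a=\sum_{i\le j}c_ia_i$ with $j\le d$, $c_i>0$, and $a_i\in\mathcal R$ in the cone. The set $U(a_1,\dots,a_j)$ does not meet $S$, so it has measure at most $\varepsilon$. Outside this set, $\ps ax$ has the same sign as $\ps{\tilde a}x$, where $\tilde a=\sum_ia_i\ne0$.

A set $A\in\A_k$ is defined by $2k$ vectors. Replace each of them by the corresponding $\tilde a$ to obtain $\tilde A$, and let $U$ be the union of the $2k$ exceptional sets. At most $2^{3^k}(\#\mathcal R+1)^{2kd}$ pairs arise in this way.
\end{proof}

\paragraph{Proof of Theorem \ref{emp}.}

\textsl{First case: $\A=\A_k$.}

By Proposition \ref{prop}, $\|\ind_A\|\le1+k^\alpha$ for $A\in\A_k$, so (i) follows from (\ref{gap}).

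The real part of $\B$ is a Banach algebra, continuously included in $L^\infty(\nu)$, on which the chain is strongly ergodic. In this setting, Corollary 2 of \cite{Dur} gives, for centred $\varphi$ with $\|\varphi\|\le K$,
$$
\esp_\nu\Big[\sum_{i=1}^n\varphi(X_i)\Big]^4\le C_K\big(n\,\nu(|\varphi|)+n^2\nu(|\varphi|)^2\big).
$$
Taking $\varphi=\ind_A-\nu(A)$ proves (ii).

In the same setting, Dehling, Durieu and Tusche (\cite{DDT}, Theorem 2 of the arXiv version) prove the convergence in (iii) for the stationary chain under a bracketing condition. Their condition holds for any uniformly bounded class which is covered, for each $\varepsilon$, by $O(\varepsilon^{-r})$ brackets of $L^1(\nu)$-size $\varepsilon$ whose endpoints stay in a fixed ball of $\B$. Lemma \ref{br} provides such brackets, for every $k$.

Now let $(X_i)$ be stationary and put $X_i'=L_i\cdot x$. Take the pairs of Lemma \ref{br} with $\varepsilon=1/n$. For each of the $O(n^r)$ sets $B$ occurring in them, (\ref{gap}) gives $\pr(\ind_B(X_i)\ne\ind_B(X_i'))\le C\theta^i$. So, with probability tending to $1$, all these indicators agree for all $i\ge\log^2n$. On this event,
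$$
\sup_{A\in\A_k}\sum_{i=1}^n|\ind_A(X_i)-\ind_A(X_i')|\le\log^2n+\max_U\sum_{i=1}^n\ind_U(X_i)\le\log^2n+2k+\sqrt n\max_U|Y_n(U,1)|,
$$
where $Y_n$ refers to the stationary chain. This process converges on $\A_{k'}$, so it is asymptotically equicontinuous for the $L^2$ pseudometric of its Gaussian limit (\cite{VW}, Example 1.5.10). By (\ref{gap}), the limiting variance at $U\in\A_{k'}$ is at most $C\nu(U)$. Comparing with the empty set, we get $\max_U|Y_n(U,1)|\to0$ in probability. Thus the chain started at $x$ has the same limit.

\medskip

\textsl{Second case: $\A=\A_{k,D}$.}

We reduce to the first case by a Veronese embedding. Let $H$ be the Zariski closure of $\Gamma$ in $G$. It is a group, and its Zariski identity component $H^0$ is a normal subgroup of finite index. An algebraic representation of $H$ is strongly irreducible for $\Gamma$ if and only if it is irreducible for $H^0$. In particular, $\R^d$ is an irreducible $H^0$-module. By Chevalley's theorem on tensor products of semisimple representations, $(\R^d)^{\otimes D}$ is a direct sum of irreducible $H^0$-modules.

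Taking a power, we find a proximal $\gamma\in\Gamma\cap H^0$. Let $u$ be its dominant eigenvector. The dominant eigenvalue of $\gamma^{\otimes D}$ is simple, so $u^{\otimes D}$ lies in one of the summands, say $V$.

For $g\in H$, the space $gV$ is an irreducible $H^0$-module which contains $y^{\otimes D}$ for all $y\in H^0gu$. These vectors $y$ span $\R^d$, so one of them satisfies $\gamma^n\cdot y\to u$ in $E$. Hence $u^{\otimes D}\in gV$, and $gV=V$. Therefore $\mu$ acts on $V$, and this action is strongly irreducible and proximal.

The set $\{x\in E:x^{\otimes D}\in V\}$ is nonempty, compact and invariant. It therefore carries a stationary measure, which must be $\nu$. Being algebraic, it contains $E_0$. In particular $\dim V\ge2$. The map $\iota(x)=x^{\otimes D}$ sends the chain on this set to the chain on the projective space of $V$.

On this set, a homogeneous polynomial $q$ of degree $D$ can be written $q(x)=\ps a{x^{\otimes D}}$ with $a\in V$. Likewise $|x|^D=\ps b{x^{\otimes D}}$ with $b\in V$. So either $q$ vanishes there, or $\sgn q(x)=s_{(a,b)}(\iota(x))$. The first case, applied in $V$, concludes the proof. \cqfd

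\section{Applications}\label{s5}

We say that $\mu$ has a moment of order $p$ if $\int\ell(g)^p\,\dif\mu(g)<\infty$. For $p\ge1$, the top Lyapunov exponent is $\lambda=\iint h_g\,\dif\nu\,\dif\mu(g)$.

For $p\ge2$ we use two results of Benoist and Quint (\cite{BQ}, Theorem 4.11 and Proposition 4.5). First, there is $\sigma>0$ such that $(\log|L_nx|-n\lambda)/\sqrt n$ converges in law to $\mathcal N(0,\sigma^2)$ for each $x$. Second, $\int\big|\log|\ps ax|\big|^{p-1}\dif\nu(x)$ is bounded over unit vectors $a$. If $|M|=1$ and $v$ is a top right singular vector of $M$, then $|\ps vx|\le|Mx|\le1$. Hence
\begin{equation}\label{reg}
\sup_{|M|=1}\nu\big(|h_M|^{p-1}\big)<\infty.
\end{equation}

Let $\sr$ denote the spectral radius and $\Phi$ the standard normal distribution function.

\begin{thm}\label{lim}
Let $\mu$ be strongly irreducible and proximal. Let $T_n$ be one of
$$
\log|ML_nx|,\qquad\log|L_n|,\qquad\log\sr(L_n),
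$$
where $x$ is a unit vector and $M$ is a matrix with $|M|=1$. The following statements hold uniformly in $x$, $M$ and $y\in\R$.
\begin{enumerate}
\item[(i)] If $\mu$ has a moment of order $2$, then for each bounded interval $I$, of length $|I|$,
$$
\sigma\sqrt{2\pi n}\ \pr(T_n-n\lambda\in y+I)=|I|\,e^{-y^2/(2\sigma^2n)}+o(1).
$$
\item[(ii)] If $\mu$ has a moment of order $3$, then $\pr(T_n-n\lambda\le y\sigma\sqrt n)=\Phi(y)+O(n^{-1/2})$.
\item[(iii)] If $\mu$ has a moment of order $3$, there exist $\gamma_3\in\R$ and a real function $b\in\B$ such that, for $T_n=\log|ML_nx|$,
$$
\pr(T_n-n\lambda\le y\sigma\sqrt n)=\Phi(y)+\frac{\Phi'(y)}{\sqrt n}\Big(\frac{\gamma_3(1-y^2)}{6\sigma^3}-\frac{b(x)+\nu(h_M)}\sigma\Big)+o(n^{-1/2}).
$$
\end{enumerate}
\end{thm}

The choice $M={\rm Id}$ gives the vector norm, and $M=aa^T$ gives the entry $|\ps a{L_nx}|$.

The rest of the section is the proof. Multiplying the matrices by $e^{-\lambda}$, we assume that $\lambda=0$. Let $p\in\{2,3\}$ be the order of the moment and put $S_n(x)=\log|L_nx|$.

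\paragraph{Fourier operators.}

For $t\in\R$, let $P_tf(x)=\esp[e^{itS_1(x)}f(g_1\cdot x)]$. Then
$$
P_t^nf(x)=\esp\big[e^{itS_n(x)}f(L_n\cdot x)\big].
$$

\begin{lem}\label{four}
The map $t\mapsto P_t$ is continuous for the operator norm on $\B$. It has a Taylor expansion of order $p$ at $0$, with remainder $o(|t|^p)$. Moreover, $\|P_t^n\|$ tends to zero exponentially, uniformly for $t$ in any compact subset of $\R\setminus\{0\}$.
\end{lem}

\begin{proof}
For $\phi\in C^1(\R)$, put $Q_\phi f(x)=\int\phi(h_g(x))f(g\cdot x)\,\dif\mu(g)$. By Proposition \ref{prop}(iii), (\ref{J}) and (\ref{inv}),
\begin{equation}\label{Q}
\|Q_\phi\|\le\int\Big(\sup_{|r|\le\ell(g)}|\phi(r)|+4\ell(g)\sup_{|r|\le\ell(g)}|\phi'(r)|\Big)\dif\mu(g).
\end{equation}
With $\phi(r)=e^{itr}-e^{it_0r}$, continuity follows by dominated convergence. With $\phi(r)=r^j$ and $j\le p$, the right side is finite. With $\phi(r)=e^{itr}-\sum_{j\le p}(itr)^j/j!$, it is at most
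$$
C|t|^p\int\ell^p\min(1,|t|\ell)\,\dif\mu=o(|t|^p).
$$
This proves the first two assertions. By continuity, the last one follows if for each fixed $t\ne0$ some power of $P_t$ has norm less than $1$.

\medskip

We first show that the contraction $P_t$ of $C(E)$ has no eigenvalue of modulus $1$. Suppose that $P_tf=\zeta f$ with $f$ continuous and $|\zeta|=\|f\|_\infty=1$. By (\ref{gap}) and the density of Lipschitz functions, $|f|\le P^n|f|\to\nu(|f|)$. So $|f|=1$ on the support $\Lambda$ of $\nu$. For $x\in\Lambda$, equality in the triangle inequality gives $e^{itS_n(x)}f(L_n\cdot x)=\zeta^nf(x)$ almost surely. By continuity,
$$
\frac{f(x)}{f(y)}=\frac{|gx|^{it}f(g\cdot x)}{|gy|^{it}f(g\cdot y)}\qquad\text{for all }g\in\Gamma\text{ and }x,y\in\Lambda.
$$
Let $\gamma\in\Gamma$ be proximal, so that $\gamma^{2n}/|\gamma^{2n}|$ tends to a matrix $uv^T$. By irreducibility, there is $g_0\in\Gamma$ such that $a=g_0^Tv$ is not proportional to $v$. Take $g=\gamma^{2n}$, then $g=\gamma^{2n}g_0$, and let $n\to\infty$. For $x,y\in\Lambda$ outside $a^\perp\cup v^\perp$, we get
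$$
\Big|\frac{\ps vx}{\ps vy}\Big|^{it}=\frac{f(x)}{f(y)}=\Big|\frac{\ps ax}{\ps ay}\Big|^{it}.
$$
So $\ps ax/\ps vx$ takes only countably many values there. Then $\Lambda$ lies in countably many hyperplanes, contrary to (F).

\medskip

Next, (\ref{key}), Proposition \ref{prop}(iii) and (\ref{J}) give
\begin{equation}\label{LY}
[P_t^kf]\le\kappa\theta^k[f]+4|t|\,\esp\,\ell(L_k)\,\|f\|_\infty.
\end{equation}
Iterating this for a $k$ with $\kappa\theta^k<1$, we see that $K=\sup_n\|P_t^n\|$ is finite.

Fix $x_0\in E$. If $\|f\|\le1$, then by (\ref{gap}), $P_t^kf$ is within uniform distance $\kappa\theta^k$ of the function
$$
x\mapsto\esp\big[e^{itS_k(x)}f(L_k\cdot x_0)\big].
$$
For fixed $k$, these functions are bounded and equicontinuous, by dominated convergence. So they form a relatively compact set $\mathcal K_k\subset C(E)$.

For $f$ Lipschitz, write $P_t^nf=P_t^k(P_t^{n-k}f)$ and use $K<\infty$. Since $k$ is arbitrary, the orbit of $f$ is totally bounded in $C(E)$. By density, so is the orbit of every continuous function.

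We now use the Jacobs--de Leeuw--Glicksberg theorem (\cite{Kre}, Section 2.4): if a contraction of a complex Banach space has relatively compact orbits and no eigenvalue of modulus $1$, then its powers tend strongly to $0$. The convergence is uniform on each $\mathcal K_k$. Therefore
$$
\delta_n=\sup_{\|f\|\le1}\|P_t^nf\|_\infty\longrightarrow0.
$$
By (\ref{LY}), $\|P_t^{k+n}\|\le\kappa\theta^kK+(1+4|t|\,\esp\,\ell(L_k))\delta_n$. This is less than $1$ if we choose $k$ and then $n$ large.
\end{proof}

We apply the perturbation theory of a simple isolated eigenvalue (see \cite{HH}). There are $\delta>0$ and $\rho\in[\theta,1)$ such that, for $|t|\le\delta$,
$$
P_t^n=z(t)^n\Pi_t+R_{n,t},\qquad R_{n,t}\Pi_t=0,\qquad\|R_{n,t}\|\le C\rho^n.
$$
The eigenvalue $z(t)$ and the projection $\Pi_t$ are analytic functions of the operator $P_t$. So they also have Taylor expansions of order $p$ at $0$. The central limit theorem gives $z(t/\sqrt n)^n\to e^{-\sigma^2t^2/2}$, which identifies the first two coefficients of $\log z$. Thus
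\begin{equation}\label{z}
\log z(t)=-\frac{\sigma^2t^2}2+o(t^2)\ \ (p=2),\qquad
\log z(t)=-\frac{\sigma^2t^2}2+\frac{\gamma_3(it)^3}6+o(|t|^3)\ \ (p=3).
\end{equation}
Also $\Pi_t\ind=\ind+itb+O(t^2)$ in $\B$. Both $\gamma_3$ and $b$ are real, because $P_{-t}\bar f=\overline{P_tf}$. We decrease $\delta$ so that $|z(t)|\le e^{-\sigma^2t^2/4}$ for $|t|\le\delta$.

\paragraph{Vector norms and entries.}

Let $r\ge2$. Apply (\ref{gap}) to the truncation of $h_M$ to $[-r,-r+1]$. With (\ref{reg}) and Markov's inequality, this gives
\begin{equation}\label{tail}
\pr\big(h_M(L_n\cdot x)\le-r\big)\le C\big(r^{1-p}+\theta^n\big).
\end{equation}
Here and below, all estimates are uniform in $x$ and $M$.

We have $\log|ML_nx|=S_n(x)+h_M(L_n\cdot x)$. Put $h=\max(h_M,-n)$, so that $\|h\|\le Cn$, and $T_n'=S_n(x)+h(L_n\cdot x)$. By (\ref{tail}), $T_n'$ differs from $\log|ML_nx|$ with probability $O(1/n)$. It is therefore enough to study $T_n'$. Its characteristic function is
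$$
\varphi_n(t)=P_t^n(\ind+\psi)(x),\qquad\text{where }\psi=e^{ith}-1,\quad\|\psi\|\le C|t|n.
$$
Put $t_n=n^{-1/2}\log n$. The spectral decomposition and Lemma \ref{four} give, for each fixed $A>0$,
\begin{equation}\label{far}
\sup_{t_n\le|t|\le A}|\varphi_n(t)|=O(n^{-2}).
\end{equation}

Now let $|t|\le t_n$. Since $R_{n,t}\ind=R_{n,t}(\ind-\Pi_t\ind)$, we have
\begin{equation}\label{near}
\varphi_n(t)=z(t)^n\big(\Pi_t\ind(x)+\Pi_t\psi(x)\big)+O(|t|n\rho^n).
\end{equation}
The norm of $\psi$ is large. As in \cite{Dur}, we remove its effect by running the chain for a short time. For $j=\lceil\log^2n\rceil$, we have $z(t)^j=1+O(jt^2)$ and
$$
z(t)^j\,\Pi_t\psi(x)=\esp\big[e^{itS_j(x)}\big(e^{ith(L_j\cdot x)}-1\big)\big]+O(|t|/n).
$$
By (\ref{gap}) and (\ref{reg}), $\esp|h(L_j\cdot x)|^{p-1}\le C$. In particular, $\Pi_t\psi(x)=O(|t|)$.

\medskip

\textsl{Case $p=2$.} From (\ref{z}), (\ref{far}), (\ref{near}) and dominated convergence,
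$$
\sqrt n\int_{-A}^A\big|\varphi_n(t)-e^{-n\sigma^2t^2/2}\big|\,\dif t\longrightarrow0.
$$
Let $H$ be a continuous integrable function whose Fourier transform has compact support. Fourier inversion gives, uniformly in $y$,
$$
\sigma\sqrt{2\pi n}\ \esp H(T_n'-y)=e^{-y^2/(2\sigma^2n)}\int_\R H+o(1).
$$
The indicator of $I$ lies between two such functions with arbitrarily close integrals, for instance the Beurling--Selberg functions. This proves (i) for $\log|ML_nx|$.

\medskip

\textsl{Case $p=3$.} Here $\esp\,h(L_j\cdot x)=\nu(h_M)+O(1/n)$, by (\ref{gap}) and (\ref{reg}). Also $\esp S_j(x)^2\le Cj^2$. Taylor's formula and the Cauchy--Schwarz inequality give
$$
\Pi_t\psi(x)=it\,\nu(h_M)+O(|t|/n+jt^2).
$$
Put $\beta=b(x)+\nu(h_M)$, which is bounded, and $t=\xi/(\sigma\sqrt n)$. Note that $jt_n\to0$ and $nt_n^3\to0$. So for $|\xi|\le\sigma\log n$, equations (\ref{z}) and (\ref{near}) yield
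$$
\varphi_n(t)=e^{-\xi^2/2}\Big(1+\frac{\gamma_3(i\xi)^3}{6\sigma^3\sqrt n}+\frac{i\xi\beta}{\sigma\sqrt n}\Big)+o(n^{-1/2})\,(|\xi|+|\xi|^3)\,e^{-\xi^2/2}+O(|\xi|n\rho^n).
$$
The first term is the Fourier--Stieltjes transform $\hat F_n(\xi)$ of the expansion $F_n(y)$ displayed in (iii), and $F_n'$ is uniformly bounded. By Esseen's smoothing inequality,
$$
\sup_y\big|\pr(T_n'\le y\sigma\sqrt n)-F_n(y)\big|\le\int_{|\xi|\le A\sigma\sqrt n}\frac{|\varphi_n(\xi/(\sigma\sqrt n))-\hat F_n(\xi)|}{|\xi|}\,\dif\xi+\frac C{A\sqrt n}.
$$
By the previous estimate and (\ref{far}), the integral is $o(n^{-1/2})$. Since $A$ is arbitrary, (iii) follows. It implies (ii) for $\log|ML_nx|$.

\paragraph{Operator norm and spectral radius.}

We condition on a short initial part of the product. Two estimates on this part are needed.

First, if $(e_i)$ is the canonical basis, then $\eta(g)=|\wedge^2g|/|g|^2\le\sum_{i<j}\angle(g\cdot e_i,g\cdot e_j)$. By (\ref{angle}) and (\ref{key}), $\esp\,\eta(L_k)^\alpha\le C\theta^k$, which recovers a contraction estimate of \cite{Pen}. Hence
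\begin{equation}\label{eta}
\pr\big(\eta(L_k)>\theta^k\big)\le C\theta^{(1-\alpha)k}.
\end{equation}

Second, the function $f=\esp\,h_{g_1}$ belongs to $\B$ by (\ref{Q}), and $\nu(f)=\lambda=0$. So $\chi=\sum_{j\ge0}P^jf$ is bounded. The sequence $S_k(x)+\chi(L_k\cdot x)$ is a martingale with increments bounded in $L^2$, and thus $\sup_x\esp S_k(x)^2\le Ck$. By (\ref{reg}), $\log|L_k|$ is within a bounded distance of the centred variable $\int S_k\,\dif\nu$. Therefore
\begin{equation}\label{mom}
\esp\log|L_k|=O(1),\qquad\esp\big(\log|L_k|\big)^2=O(k).
\end{equation}

Take $r=n^{2/3}$ and $k=\lfloor n^{3/4}\rfloor$ if $p=2$. Take $r=n^{1/3}$ and $k=\lfloor n^{3/8}\rfloor$ if $p=3$. Write $L_n=L'L_k$, where $L'$ is independent of $L_k$ and has the law of $L_{n-k}$. Decompose $L_k=|L_k|(uv^T+R)$ as in (\ref{svd}), and put $c=\ps v{L'u}$.

Apply (\ref{eta}), and apply (\ref{tail}) to $L'$ and to its transpose, conditionally on $L_k$. Outside an event of probability $O(n^{-2/3})$, we have
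$$
|R|\le\theta^k,\qquad|c|\ge e^{-r}|L'u|,\qquad|\ps{L'^Te_i}u|\ge e^{-r}|L'^Te_i|\quad(1\le i\le d).
$$
Since $\max_i|L'^Te_i|\ge|L'|/\sqrt d$, these inequalities imply $|L'|\le\sqrt d\,e^{2r}|c|$. Consider the matrix
$$
B=\frac{L_n}{c\,|L_k|}=\frac{L'uv^T+L'R}c.
$$
As $r=o(k)$, we have $|L'R|/|c|=o(1)$ and $|\wedge^2B|\le|L'|^2|R|/c^2=o(1)$, with nonrandom bounds. Hence $|B|=(1+o(1))|L'u|/|c|$, and the trace of $B$ is $1+o(1)$. All the eigenvalues of $B$ but one have modulus at most $|\wedge^2B|^{1/2}$, so $\sr(B)=1+o(1)$. Outside the exceptional event, we conclude that
$$
T_n=\log|L_k|+\log|ML'u|+o(1),
$$
with $M={\rm Id}$ for the operator norm and $M=vv^T$ for the spectral radius.

Conditionally on $L_k$, the results already proved apply to $\log|ML'u|$, because they are uniform in $M$ and $u$.

For (i), enlarge or shrink $I$ by an arbitrarily small amount to absorb the $o(1)$. This gives
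$$
\sigma\sqrt{2\pi n}\ \pr(T_n\in y+I)=|I|\ \esp\exp\Big(-\frac{(y-\log|L_k|)^2}{2\sigma^2(n-k)}\Big)+o(1).
$$
By (\ref{mom}) and $k=o(n)$, the expectation equals $e^{-y^2/(2\sigma^2n)}+o(1)$, uniformly in $y$.

For (ii), we have $k/n=o(n^{-1/2})$, and so
$$
\pr(T_n\le y\sigma\sqrt n)=\esp\,\Phi\Big(y-\frac{\log|L_k|}{\sigma\sqrt n}\Big)+O(n^{-1/2}).
$$
By Taylor's formula and (\ref{mom}), the expectation equals $\Phi(y)+O(n^{-1/2}+k/n)$. This completes the proof of Theorem \ref{lim}. \cqfd

\end{document}
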